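# The limit shape of the basin of attraction of multistep Steffensen-type methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the global convergence region of the $k$-step frozen Steffensen-type method, as $k\to\infty$, for every complex polynomial of degree $d\ge2$ with simple zeros. For a monic polynomial, divide the set of starting points that lead to a zero by $((d-1)k)^{1/(d-1)^2}$. The resulting set converges in area (on bounded sets if $d=2$) to a domain that depends only on $d$: the set of $\xi$ such that $\xi^{1-d}$ escapes to infinity under $w\mapsto w+w^d$. In every part of this domain, each zero attracts a fixed limiting share of the points, between $1/(2d-2)$ and $1/2$. For a cubic, the shares are given by the angles of the triangle of zeros. These limits do not depend on the parameter $\alpha$ of the method. Nevertheless, for large $k$ each of the choices $\alpha=\pm1$ is far faster than the other from some starting point.

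**Keywords:** Steffensen-type methods, frozen divided differences, basins of attraction, parabolic Julia sets, polynomial vector fields.

**Mathematics Subject Classification:** 65H04, 37F10, 37F75.

## 1 Introduction

Steffensen's method reaches the order of Newton's method without derivatives, but good starting points are harder to find. Far from the solutions its divided difference is much larger than the derivative, so the steps are tiny and need not point towards a zero.

Amat, Argyros, Busquier, Hernández-Verón and Martínez [1] consider a family in which one divided difference is kept for $k$ substeps. For a scalar equation $p(x)=0$ it reads

$$
\begin{aligned}
x_n^{(1)}&=x_n+\alpha\,\frac{p(x_n)}{D(x_n)},\\
x_n^{(m+1)}&=x_n^{(m)}-\frac{p(x_n^{(m)})}{D(x_n)},\qquad 1\le m<k,\\
x_{n+1}&=x_n^{(k)}=:S_k(x_n),
\end{aligned}\tag{1}
$$

where $D(x)=[x,x+p(x);p]$. Their experiments also use the central difference $[x-p(x),x+p(x);p]$. They give a semilocal analysis and find that $\alpha=1$ and $\alpha=-1$ have the best efficiency index. A note in their Section 3.3 proposes computing the basins of attraction for increasing $k$ in order to tell these two cases apart. That study is not carried out there.

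Earlier dynamical work treats multistep methods with derivatives [2], derivative-free methods on quadratic and cubic polynomials [8], and other Newton-like schemes [6, 7]. For Newton's method there are global results in every degree, notably those of Hubbard, Schleicher and Sutherland [10]. We know of no result giving the size or shape of the basin of a Steffensen-type method in arbitrary degree.

Our objective is to obtain both for (1), as $k\to\infty$, for one complex polynomial with simple zeros. The basin grows like a power of $k$, and its limiting boundary comes from a parabolic Julia set that is the same for all polynomials of a given degree. For $d=2$ this is the "cauliflower", the Julia set of $z^2+1/4$. We also find how the basin is divided among the zeros and how many iterations a typical point needs.

The reason is that an oversized divided difference, once frozen, turns the substeps into Euler's method for a polynomial vector field. We use the description of these fields by Douady, Estrada and Sentenac [9] and Branner and Dias [4]. Comparing an iteration close to the identity with such a field is a known technique in holomorphic dynamics; see Buff and Tan [5]. In (1), however, the field changes at every iteration, and we must follow an unbounded number of these changes.

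Section 2 contains the limit theorem and the computation of the shares. Section 3 applies them to the choice of starting points, of $k$ and of $\alpha$, and gives examples.

Throughout, $\operatorname{Arg}$ and the powers $(1+v)^{1/q}$ take their principal values, and $\langle t\rangle=\operatorname{Arg}e^{it}$. The letters $c,C$ denote positive constants independent of $k$.

## 2 Global convergence study for complex polynomials

We work under the following conditions.

**(A.1)** $p$ is a monic complex polynomial of degree $d\ge2$ with simple zeros $\zeta_1,\dots,\zeta_d$.

**(A.2)** Either $D(x)=[x,x+p(x);p]$, or $d\ge3$ and $D(x)=[x-p(x),x+p(x);p]$.

**(A.3)** $\alpha\in\mathbb C$ is fixed and $k\ge2$.

The substitution $x=a\tilde x$ turns (1) into the same method for $p(a\tilde x)/a$, so taking $p$ monic is no restriction.

By Taylor's formula, $D=\sum_m p^{(m)}p^{m-1}/m!$, where $1\le m\le d$, and $m$ is odd in the central case. Let $\ell$ be the largest index in the sum. Thus $\ell=d$, except that $\ell=d-1$ for the central difference with $d$ even. Define

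$$
q:=d-1,\qquad \nu:=q(\ell-1),\qquad \delta:=\binom d\ell,\qquad \rho=\rho_k:=(qk/\delta)^{1/\nu}.
$$

Then $D(x)=\delta x^{\ell q}(1+O(1/x))$ at infinity, and $D(\zeta_j)=p'(\zeta_j)$.

**The basins.** Let $B_{k,j}$ be the set of starting points for which (1) is well defined and converges to $\zeta_j$, and let $B_k:=\bigcup_jB_{k,j}$.

Suppose that $|x-\zeta_j|<\varepsilon$. The first substep multiplies the error by a bounded factor, and each later one multiplies it by $O(\varepsilon)$. So we can fix small disjoint discs $V_j$ centred at $\zeta_j$, independent of $k$, on which $|S_k(x)-\zeta_j|\le|x-\zeta_j|/2$.

**The limit domain.** Define

$$
P(w):=w+w^\ell,\qquad \Omega:=\{0\}\cup\{\xi\ne0:\ P^n(\xi^{-q})\to\infty\}.
$$

We use the following standard facts [12]. The parabolic fixed point $0$ has $\ell-1$ immediate basins, each containing a critical point, so it attracts all finite critical points of $P$. Hence every orbit outside the Julia set tends to $0$ or to $\infty$. Also, the Böttcher map $\Phi$ sends the basin of infinity conformally onto $\{|w|>1\}$, with

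$$
\Phi(P(w))=\Phi(w)^\ell,\qquad \Phi(w)=w\,(1+O(1/w)).
$$

The Julia set of $P$ has area zero, since the Julia set of a geometrically finite polynomial has Hausdorff dimension less than two [11]. For $\xi\in\Omega\setminus\{0\}$ put

$$
g(\xi):=q^{-1}\log|\Phi(\xi^{-q})|>0 .
$$

**The shares.** Near infinity define

$$
U(z):=q\int_z^\infty\frac{ds}{p(s)}=\chi(z)^q,\qquad \chi(z)=z^{-1}(1+O(1/z)).
$$

The function $\chi$ is a conformal coordinate at infinity. Let $\mathbb T:=\mathbb R/2\pi q\mathbb Z$, with normalized length $\lambda$. For $\theta\in\mathbb T$, the *ray* $\gamma_\theta$ is the maximal solution of

$$
z'(t)=-e^{i\theta}p(z(t))\tag{2}
$$

such that $\chi(\gamma_\theta(t))=(qt)^{1/q}e^{i\theta/q}$ for small $t>0$.

We call $\zeta_j$ a sink of (2) if $\operatorname{Re}(e^{i\theta}p'(\zeta_j))>0$, and a source if this number is negative. Define

$$
\Theta_j:=\{\theta:\ \zeta_j\text{ is a sink and }\gamma_\theta(t)\to\zeta_j\},\qquad \sigma_j:=\lambda(\Theta_j).
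$$

The numbers $\sigma_j$ depend only on $p$.

**Theorem 1.** *Assume (A.1)–(A.3). Let $A\subset\mathbb C$ be measurable, and bounded if $d=2$. Then $\sum_j\sigma_j=1$, and the following hold as $k\to\infty$.*

*(a) The area of $A\cap\big((\rho_k^{-1}B_k)\,\triangle\,\Omega\big)$ tends to zero. If $d\ge3$, then $\Omega$ has finite area and*

$$
\operatorname{area}(B_k)=(\operatorname{area}(\Omega)+o(1))\,(qk/\delta)^{2/\nu}.
$$

*(b) For each $j$,*

$$
\operatorname{area}(A\cap\rho_k^{-1}B_{k,j})\to\sigma_j\operatorname{area}(A\cap\Omega).
$$

*(c) For almost every $\xi\notin\Omega$, the iterates starting at $\rho_k\xi$ tend to infinity whenever $k$ is large enough, depending on $\xi$.*

*(d) For all $\xi\in A\cap\Omega$ outside a set of area $o(1)$, the iterates starting at $\rho_k\xi$ first enter $\bigcup_jV_j$ at iteration number*

$$
\left\lfloor\log_\ell\frac{\log\rho_k}{g(\xi)}\right\rfloor+1 .
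$$

**Proof.**

*Step 1. Rays and angles.* The sets $\Theta_j$ are disjoint, and they are open by continuous dependence on $\theta$. Call $\theta$ *exceptional* if $e^{i\theta}$ is a real multiple of a nonzero number of the form $2\pi i\sum_{j\in J}1/p'(\zeta_j)$. There are finitely many such angles. For any other angle, every zero is a sink or a source.

A trajectory of a polynomial vector field that comes from infinity in finite time either tends to a zero of the field or returns to infinity in finite time [4, 9]. In the second case it forms a Jordan curve on the sphere. The integral of $dz/p$ along this curve is $-e^{i\theta}$ times the travel time, so the residue theorem shows that $\theta$ is exceptional. Thus every nonexceptional angle lies in some $\Theta_j$, and $\sum_j\sigma_j=1$.

Now define $T:\mathbb T\to\mathbb T$ by

$$
T\theta:=\theta+\langle(\ell-1)\theta\rangle .
$$

In the coordinate $s=(\ell-1)\theta/2\pi\in\mathbb R/\nu\mathbb Z$, this is the dilation by $\ell$ about the nearest integer. Almost every point has $\ell$ preimages, so $T$ preserves $\lambda$.

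The map $T$ is mixing. If $\ell=2$, then $d=2$ and $T$ is the doubling map. If $\ell\ge3$, the $2\nu$ intervals between consecutive points of $\frac12\mathbb Z$ form a Markov partition on which $T$ is affine. For an integer $a$, the image of $[a,a+\frac12]$ covers this interval and the next two on its right. The image of $[a-\frac12,a]$ covers this interval and the next two on its left. The associated Markov chain is therefore irreducible and aperiodic, which gives mixing.

Finally, the set

$$
\Lambda_j:=\{\varphi\in\mathbb T:\ \langle(\ell-1)\varphi\rangle\ne\pi,\ T\varphi\in\Theta_j\}
$$

is open, and $\lambda(\Lambda_j)=\sigma_j$.

*Step 2. Substeps near infinity.* Put

$$
\eta(v):=\min_{0\le s\le1}\frac{|1+sv|}{1+s|v|}.
$$

This is positive for $v\notin(-\infty,-1]$, and it is at least $\cos(\frac12\operatorname{Arg}v)$. A relative change of size $\varepsilon$ in $v$ changes it by $O(\varepsilon)$.

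Consider one iteration starting at a large $x$, and write

$$
u=U(x),\qquad h=1/D(x),\qquad v_m=qmh/u.
$$

Then

$$
h/u=\delta^{-1}\chi(x)^\nu(1+O(1/x))=O(1/x).\tag{3}
$$

We claim that there is a constant $C_0$ with the following property. If $m\le k$, $\eta(v_m)\ge\beta>0$, $|x|\ge C_0\beta^{-2}$ and $m|h|\le1/C_0$, then

$$
\chi(x^{(m)})=\chi(x)\,(1+v_m)^{1/q}\,\big(1+O(\beta^{-2}/|x|)\big).\tag{4}
$$

Indeed, $U'=-q/p$. So, for large $z$ and small $|h/U(z)|$, Taylor's formula gives

$$
U(z-hp(z))=U(z)+qh+O(|h|^2/|U(z)|).
$$

Such a step changes $z$ by a relative amount $O(|h/U(z)|)$. We show by induction on $a\le m$ that $x^{(a)}$ lies in the domain of $\chi$ and that

$$
|U(x^{(a)})-u-qah|\le C\beta^{-1}|h/u|\,(|u|+a|h|).\tag{5}
$$

For $a=1$ the left side is $O(|h|)$. Suppose that (5) holds for $a$. Since $|u+qah|\ge\beta(|u|+qa|h|)$, the relative error in (5) is $O(\beta^{-2}/|x|)$. For large $C_0$ it follows that

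$$
\beta|u|/2\le|U(x^{(a)})|\le2(|u|+qm|h|).
$$

So the Taylor estimate applies, and the next substep adds an error $O(|h|^2/(\beta|u|))$. This proves (5).

The ratio $\chi(x^{(a)})/(\chi(x)(1+v_a)^{1/q})$ starts near $1$ and changes little at each substep. Its $q$-th power is $1+O(\beta^{-2}/|x|)$. It therefore cannot pass to another $q$-th root of unity, and (4) follows.

Now let $Y=\rho\chi(x)$. By (3), $v_k=Y^\nu(1+O(1/x))$. After enlarging $C_0$, we obtain

$$
\rho\chi(S_k(x))=Q(Y)\big(1+O(\beta^{-2}/|x|)\big),\qquad Q(y):=y(1+y^\nu)^{1/q},\tag{6}
$$

provided that $\eta(Y^\nu)\ge\beta$, $|x|\ge C_0\beta^{-2}$ and $k|h|\le1/C_0$. We also have

$$
Q(y)^q=P(y^q),\qquad k|h|\asymp|Y|^{q\ell}/\rho^q.\tag{7}
$$

*Step 3. The iteration that reaches a zero.* We claim that for each compact $K\subset\Lambda_j$ there is $M$ such that

$$
|x|\ge M,\quad k\ge M|D(x)|,\quad -q\arg x\in K\quad\Longrightarrow\quad S_k(x)\in V_j.\tag{8}
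$$

By compactness, it suffices to consider a sequence of pairs $(x,k)$ with $x\to\infty$, $k|h|\to\infty$ and $-q\arg x\to\varphi\in\Lambda_j$. Let $\theta=T\varphi$.

By (3), $\operatorname{Arg}(h/u)\to\langle(\ell-1)\varphi\rangle\in(-\pi,\pi)$. Hence $\eta(v_m)$ is bounded below uniformly in $m$, and $h/|h|\to e^{i\theta}$. Fix a small $t_0>0$ and take $m=\lfloor t_0/|h|\rfloor$. Since $u\to0$, formula (4) gives

$$
\chi(x^{(m)})\to(qt_0)^{1/q}e^{i\theta/q},
$$

that is, $x^{(m)}\to\gamma_\theta(t_0)$.

Since $\zeta_j$ is a sink, there is an open disc $V\subset V_j$ centred at $\zeta_j$ on which $\operatorname{Re}\big(e^{i\theta}p(z)/(z-\zeta_j)\big)\ge c$. Far enough along the sequence, $z\mapsto z-hp(z)$ does not increase $|z-\zeta_j|$ on $V$.

Choose $t_1>t_0$ with $\gamma_\theta(t_1)\in V$. The substeps are Euler steps of length $|h|\to0$ for fields converging to that of (2). They therefore converge to $\gamma_\theta$ on $[t_0,t_1]$. As $k|h|\to\infty$, they enter $V$ before substep $k$ and stay there. This proves (8).

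*Step 4. Orbits outside a large rescaled disc.* We need a version of the Leau–Fatou estimates that is uniform in $k$. Put

$$
\tilde S(\xi):=S_k(\rho\xi)/\rho,\qquad Z(\xi):=\xi^\nu/(\ell-1),\qquad E:=Z\circ\tilde S-Z.
$$

While the substeps from $x=\rho\xi$ stay within $|x|/2$ of $x$, each has length at most $C|x|^{1-\nu}$. Their total length is then at most $C|x||\xi|^{-\nu}$. Consequently

$$
\tilde S(\xi)=\xi\,(1+O(|\xi|^{-\nu}))
$$

outside a fixed disc, uniformly in $k$. Both $\tilde S(\xi)-\xi$ and $E$ are holomorphic and uniformly bounded there.

For fixed $k$ we have $S_k(x)=x-(k-1-\alpha+o(1))\delta^{-1}x^{1-\nu}$ as $x\to\infty$. Hence $E(\infty)=-(k-1-\alpha)/k$.

By Cauchy's estimates in the variable $1/\xi$, there are $R\ge1$ and $k_0$ such that, for $k\ge k_0$ and $|\xi|>R$,

$$
|E(\xi)+1|\le\tfrac12,\qquad
\left|\frac{Z'(\tilde S(\xi))\,\tilde S'(\xi)}{Z'(\xi)}-1\right|\le C|\xi|^{-\nu-1}\le\tfrac12 .\tag{9}
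$$

We may also assume that $\tilde S(\xi)-\xi$ is $\frac12$-Lipschitz on this region, so that $\tilde S$ is injective there. By (9), every orbit that meets $\{\operatorname{Re}Z<-R^\nu\}$ tends to infinity.

Let $W_n$, $n\ge1$, be the set of points $\xi_0$ whose orbit under $\tilde S$ first enters $\{|\xi|\le R\}$ at time $n$. Summing the first inequality of (9), and using $|\xi_a|>R$, gives

$$
c(n-a)\le|\xi_a|^\nu\le C(n-a),\qquad 0\le a<n.\tag{10}
$$

Thus $\sum_{a<n}|\xi_a|^{-\nu-1}\le C$. Multiplying the ratios in (9) along the orbit, we get

$$
|(\tilde S^n)'(\xi_0)|\ge c|\xi_0|^{\nu-1}\ge c\,n^{1-1/\nu}.
$$

Since $\tilde S^n$ maps $W_n$ injectively into a fixed disc, $\operatorname{area}(W_n)\le Cn^{-2+2/\nu}$.

Every point of $\rho^{-1}B_k$ outside that disc belongs to some $W_n$. If $d\ge3$, then $\nu\ge4$, and summing over $n\ge ct^\nu$ gives

$$
\operatorname{area}\big(\rho^{-1}B_k\cap\{|\xi|>t\}\big)\le Ct^{2-\nu},\qquad t\ge R,\ k\ge k_0.\tag{11}
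$$

*Step 5. Points outside $\Omega$.* For $\xi\ne0$ let $w_n=P^n(\xi^{-q})$. From now on we discard the null set of those $\xi$ for which $w_0$ is in the Julia set or some $w_n^{\ell-1}$ lies in $(-\infty,-1]\cup\{0\}$. Then

$$
y_n:=Q^n(1/\xi)
$$

is defined for all $n$, with $y_n^q=w_n$ and $\eta(y_n^\nu)>0$. Let $x_n$ be the iterates of (1) from $x_0=\rho\xi$, and put $Y_n=\rho\chi(x_n)$. By (6), (7) and induction, $Y_n\to y_n$ as $k\to\infty$ for every fixed $n$. Equivalently, $x_n/\rho\to1/y_n$.

If $\xi\notin\Omega$, then $w_n\to0$ and $Z(1/y_{n+1})=Z(1/y_n)-1+o(1)$. Fix $n$ with $\operatorname{Re}Z(1/y_n)<-R^\nu$. For large $k$ the same inequality holds at $x_n/\rho$, and Step 4 proves (c).

*Step 6. The limit orbit of a point of $\Omega$.* Let $A'\subset\Omega$ be bounded and measurable. In this step and the next, constants may depend on $\xi\in A'$. The Böttcher equation gives

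$$
\log|y_n|=\ell^ng+O(1),\qquad g=g(\xi).\tag{12}
$$

Define

$$
\theta_n:=q\arg y_n+\operatorname{Arg}\big(\Phi(w_n)/w_n\big)\in\mathbb T .
$$

Then $\theta_n\equiv\ell^n\arg\Phi(w_0)\pmod{2\pi}$. By the Borel–Cantelli lemma, for almost every $\xi$ the distance from $(\ell-1)\theta_n$ to $\pi+2\pi\mathbb Z$ is at least $n^{-2}$ for all large $n$. Since $1/|w_n|=o(n^{-2})$, this has two consequences. The first is

$$
\eta(y_n^\nu)\ge c\,(n+1)^{-2}\qquad\text{for all }n.\tag{13}
$$

The second is that, for large $n$,

$$
\theta_{n+1}-\theta_n=\operatorname{Arg}(1+w_n^{\ell-1})+o(1)=\langle(\ell-1)\theta_n\rangle+o(1)\quad\text{in }\mathbb T .
$$

But $\theta_{n+1}-T\theta_n$ is a multiple of $2\pi$. Hence

$$
\theta_{n+1}=T\theta_n\qquad\text{for all large }n.\tag{14}
$$

Let $L=\log\rho$, and define $N=N_k(g)$ by $\ell^Ng\le L<\ell^{N+1}g$. Then $N\to\infty$ and $N=O(\log L)$. We claim that, for every measurable $K\subset\mathbb T$,

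$$
\operatorname{area}\{\xi\in A':\theta_N\in K\}\to\lambda(K)\operatorname{area}(A').\tag{15}
$$

Let $A_r$ be the part of $A'$ on which (14) holds for all $n\ge r$. These sets increase to almost all of $A'$, so it suffices to prove (15) for each $A_r$.

The function $\exp(q\ell^rg+i\theta_r)=\Phi(\xi^{-q})^{\ell^r}$ is holomorphic and nowhere locally constant. Therefore the image of area on $A_r$ under $(g,\theta_r)$ has an integrable density $f(g,\theta)$. Up to $o(1)$, the area in question is

$$
\int_{\{N_k(g)\ge r\}}\int_{\mathbb T}\mathbf 1_K\big(T^{N_k(g)-r}\theta\big)\,f(g,\theta)\,d\lambda(\theta)\,dg .
$$

The exponent depends on $g$ and not on $\theta$. Mixing of $T$ and dominated convergence now give (15).

Call $\xi$ *regular for $k$* if

$$
\ell^Ng\le L-\sqrt L\qquad\text{and}\qquad\ell^{N+1}g\ge L+\sqrt L.\tag{16}
$$

If $\xi$ is not regular, then $\log g$, taken modulo $\log\ell$, lies in an interval of length $O(L^{-1/2})$ about $\log L$. The distribution of $\log g$ on $A'$ is absolutely continuous. So the nonregular points of $A'$ have area $o(1)$.

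*Step 7. Comparison with the true orbit.* Fix $\xi$ satisfying (12) and (13). Let $k$ be large and such that $\xi$ is regular for $k$. Put $\Delta_n=|\log(Y_n/y_n)|$, so that $\Delta_0=O(e^{-L})$. We show by induction that

$$
\Delta_n\le e^{-\sqrt L/2},\qquad 0\le n\le N.\tag{17}
$$

Suppose that this holds up to some $n<N$. By (7), (12), (13) and (16),

$$
|x_n|\ge c\,e^{\sqrt L},\qquad \eta(Y_n^\nu)\ge c\,(N+1)^{-2},\qquad k/|D(x_n)|\le Ce^{-q\sqrt L}.
$$

Thus (6) applies at $x_n$.

The derivative of $\log Q$ with respect to $\log y$ is $1+(\ell-1)y^\nu/(1+y^\nu)$. By (13), the segment from $\log y_n$ to $\log Y_n$ avoids the branch cuts of $Q$. The derivative is bounded on it, uniformly in $n$, because $y_n^\nu\ne-1$ and $y_n\to\infty$. Hence

$$
\Delta_{n+1}\le C\Delta_n+C(N+1)^4e^{-\sqrt L}.
$$

Since $N=O(\log L)$, iterating this inequality gives $\Delta_{n+1}\le L^{C}e^{-\sqrt L}$. This proves (17).

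It follows that $x_0,\dots,x_N$ all have modulus at least $ce^{\sqrt L}$. Moreover, by (7), (12) and (16),

$$
k/|D(x_N)|\ge c\,e^{q\sqrt L},\qquad -q\arg x_N=\theta_N+o(1).
$$

Let $K\subset\Lambda_j$ be compact, and apply (8) to a compact neighbourhood of $K$ in $\Lambda_j$. We conclude that, for almost every $\xi\in A'$ and all sufficiently large $k$,

$$
\xi\text{ regular for }k\ \text{ and }\ \theta_N\in K\quad\Longrightarrow\quad x_{N+1}\in V_j.\tag{18}
$$

*Step 8. Conclusion.* By dominated convergence, the subset of $A'$ on which (18) fails has area $o(1)$. Together with Step 6, this gives

$$
\liminf_{k\to\infty}\operatorname{area}(A'\cap\rho^{-1}B_{k,j})\ge\lambda(K)\operatorname{area}(A').
$$

Let $K$ increase to $\Lambda_j$, so that $\lambda(K)\to\sigma_j$. The basins are disjoint and $\sum_j\sigma_j=1$. Hence each of these areas converges to $\sigma_j\operatorname{area}(A')$. The same argument shows that, outside a set of area $o(1)$, the first iterate in $\bigcup_jV_j$ is $x_{N+1}$.

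With (c), this proves (b), (d) and the first assertion of (a) for bounded $A$. If $d\ge3$, convergence on bounded sets transfers the bound (11) to $\Omega$. So $\Omega$ has finite area, and letting $t\to\infty$ removes the restriction on $A$. The choice $A=\mathbb C$ gives the area formula. □

The shares satisfy bounds that depend only on the degree, and in two cases they have a closed form.

**Theorem 2.** *Assume (A.1). Each $\Theta_j$ contains an open arc of length $\pi$, and*

$$
\frac1{2(d-1)}\le\sigma_j\le\frac12 .
$$

*(a) If $d=3$, then $\sigma_j=(\pi+A_j)/4\pi$, where $A_j\in[0,\pi]$ is the angle at $\zeta_j$ of the triangle of zeros.*

*(b) If all zeros are real, then $\sigma_j=1/(2d-2)$ for the two extreme zeros and $\sigma_j=1/(d-1)$ for the others.*

**Proof.** Let $\mu=p'(\zeta_j)$. Linearizing the vector field at $\zeta_j$ gives a power series $\Psi$, with $\Psi(0)=\zeta_j$ and $\Psi'(0)=1$, such that $z(\tau)=\Psi(e^{-\mu\tau})$ solves $dz/d\tau=-p(z)$ in complex time.

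The radius of convergence of $\Psi$ is finite. Otherwise $z$ would be entire and nonconstant, hence unbounded. But $dU(z)/d\tau=q$, so a solution that takes a large value blows up at a finite complex time.

Let $e^{-\mu\tau_0}$ be a singular point of $\Psi$ on its circle of convergence. Then $z$ is holomorphic in the half-plane $\operatorname{Re}\mu(\tau-\tau_0)>0$. It tends to infinity as $\tau\to\tau_0$ there, since otherwise the local existence theorem would continue it across $\tau_0$. Thus $U(z(\tau))=q(\tau-\tau_0)$ near $\tau_0$.

The half-lines from $\tau_0$ into the half-plane therefore give rays $\gamma_\theta$, with $\theta$ filling an open arc of length $\pi$. All of them tend to $\zeta_j$. Modulo $2\pi$, this arc consists exactly of the angles for which $\zeta_j$ is a sink. This proves the lower bound. Applying it to the other $d-1$ zeros gives the upper bound.

(a) For a nonexceptional $\theta\in[0,2\pi)$, the field (2) has the two rays $\gamma_\theta$ and $\gamma_{\theta+2\pi}$. Since $\sum_j1/p'(\zeta_j)=0$, it has one or two sinks. By the previous paragraph, each sink attracts at least one of these rays.

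So $\zeta_1$ attracts one ray if it is one of two sinks, and both rays if $\zeta_2$ and $\zeta_3$ are sources. We have

$$
\frac{p'(\zeta_2)}{p'(\zeta_3)}=-\frac{\zeta_2-\zeta_1}{\zeta_3-\zeta_1}.
$$

Hence the two half-circles on which $\zeta_2$ and $\zeta_3$ are sources meet in an arc of length $A_1$. Therefore $\Theta_1$ has length $\pi+A_1$.

(b) Here the exceptional angles are those in $\pi/2+\pi\mathbb Z$. They cut $\mathbb T$ into $2q$ arcs of length $\pi$, centred at the multiples of $\pi$. By connectedness, each arc lies in a single $\Theta_j$.

The rays $\gamma_0$ and $\gamma_{\pi q}$ are real and tend to the two extreme zeros. The other centres form $d-2$ pairs $\pm\theta$. The two rays of a pair are conjugate, so they have the same limit. Each of the $d-2$ inner zeros receives at least one arc, and hence exactly one pair. □

**Remark 1.** By Theorems 1(b) and 2, every disc in $\Omega$ meets all $d$ rescaled basins when $k$ is large. So the basin boundaries become dense in $\Omega$, even though the union of the basins fills $\Omega$ in area.

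**Remark 2.** Step 4 also applies to a fixed $k\ge1$ with $\alpha\ne k-1$, after multiplying $Z$ by $k/(k-1-\alpha)$ and letting the constants depend on $k$. For $d\ge3$, each such method therefore converges to a zero only from a set of finite area. This includes the classical Steffensen method.

## 3 Application to the choice of starting points and parameters

### 3.1 Starting points for all the zeros

For $s=0,\dots,2q$, let $t_s=2\pi qs/(2q+1)$, and let $t_s^*$ be a nearest multiple of $2\pi/(\ell-1)$. Put

$$
\varphi_s=t_s^*+(t_s-t_s^*)/\ell .
$$

These angles depend only on $d$ and $\ell$.

**Corollary 1.** *Assume (A.1)–(A.3). There is $M$, depending on $p$, $D$ and $\alpha$, with the following property. If $r\ge M$ and $k\ge Mr^{\ell q}$, then each zero $\zeta_j$ attracts one of the $2d-1$ points $re^{-i\varphi_s/q}$. The first iterate of that point already lies in $V_j$.*

**Proof.** We have $|\langle(\ell-1)\varphi_s\rangle|\le\pi/\ell$ and $T\varphi_s=t_s$. Consecutive angles $t_s$ are less than $\pi$ apart, so by Theorem 2 each $\Theta_j$ contains one of them. For that index, $\varphi_s\in\Lambda_j$, and (8) applies. □

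For Newton's method, [10] gives about $1.11\,d\log^2d$ starting points that work for all polynomials of degree $d$ with zeros in the unit disc. Corollary 1 uses only $2d-1$ points, but its radius and its number of substeps depend on the polynomial.

### 3.2 Operational cost

Let $d\ge3$, and choose the starting point uniformly in the disc $|x|<r$. Suppose that $r\to\infty$ and $k/r^\nu\to a\in(0,\infty)$. By Theorem 1(a), the probability of convergence tends to

$$
\frac{\operatorname{area}(\Omega\cap\{|\xi|<t\})}{\pi t^2},\qquad t=\Big(\frac{\delta}{qa}\Big)^{1/\nu}.
$$

Every $w$ with $|w|^{\ell-1}>2$ escapes under $P$, so $\Omega$ contains the disc $|\xi|^\nu<1/2$. The limit therefore equals $1$ when $a\ge2\delta/q$. It tends to $0$ as $a\to0$, because $\Omega$ has finite area.

The transition from divergence to convergence thus occurs when $k$ is of order $r^\nu$. By Theorem 1(d), a typical successful run then computes $\log_\ell\log k+O(1)$ divided differences before it reaches one of the discs $V_j$.

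### 3.3 The cases $\alpha=1$ and $\alpha=-1$

None of the limits in Theorem 1 depends on $\alpha$. At individual starting points, however, either of the two values can be much better than the other. To show this we compare the escape rates of two marked points, a device used by Baker and DeMarco [3].

**Theorem 3.** *Assume (A.1) and (A.2), and let $\alpha\in\{1,-1\}$. There are $x\in\mathbb C$ and $c>0$ such that, for all large $k$:*

*(a) method (1) with parameter $\alpha$, started at $x$, lands exactly on a zero of $p$ in one iteration;*

*(b) with parameter $-\alpha$ and the same starting point, $|x_n|>\rho_k$ for $1\le n\le\exp(cd^k)$.*

**Proof.** The method commutes with translations, so we may assume that $p(z)=z^d+O(z^{d-2})$. For $D(x)\ne0$ put

$$
f_x(z)=z-\frac{p(z)}{D(x)},\qquad a_\pm(x)=x\pm\frac{p(x)}{D(x)},
$$

$$
G_\pm(x)=\lim_{n\to\infty}d^{-n}\log^+|f_x^n(a_\pm(x))|.
$$

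As for any holomorphic family of polynomials of constant degree, $G_\pm$ is continuous and is harmonic where it is positive. It vanishes exactly when the corresponding orbit is bounded, and in particular near the zeros of $p$.

The functions $G_\pm$ are bounded as $x\to\infty$. Indeed, the substitution $z=D(x)^{1/q}y$ turns $f_x$ into a polynomial tending to $y-y^d$, and turns $a_\pm(x)$ into points tending to $0$.

Let $b$ be a zero of $D$. Then $p(b)\ne0$. For $x$ near $b$ and $|z|\ge c/|D(x)|$ we have

$$
f_x(z)=-z^dD(x)^{-1}\big(1+O(|D(x)|^2)\big).
$$

Taking logarithms along the orbit gives $G_\pm=\log|a_\pm|-q^{-1}\log|D|+O(|D|^2)$. So both functions are positive near $b$, and

$$
G_+(x)-G_-(x)=2\operatorname{Re}\frac{xD(x)}{p(x)}+O(|D(x)|^2).\tag{19}
$$

Choose $b\ne0$ if possible. Otherwise $b=0$ has multiplicity $\ell q\ge2$. In both cases $D(x)=o(|x|)$ as $x\to b$. By (19), $G_+-G_-$ takes both signs in every neighbourhood of $b$.

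We treat $\alpha=1$; the other case follows by exchanging the signs. Let $W$ be the component of $\{G_->0\}\cup\{D=0\}$ that contains $b$.

Suppose that $G_+>0$ throughout $W\setminus\{D=0\}$. Then $G_+-G_-$ extends to a bounded harmonic function on $W$, with nonnegative values at all finite boundary points. The complement of $W$ contains a disc. Lindelöf's maximum principle gives $G_+\ge G_-$ on $W$, a contradiction.

Hence $W\setminus\{D=0\}$ contains a boundary point of $\{G_+>0\}$. The functions $x\mapsto f_x^n(a_+(x))$ are bounded at that point and tend to infinity at points arbitrarily close to it. They do not form a normal family in any neighbourhood of it. By Montel's theorem, one of them takes the value $\zeta_1$ or $\zeta_2$ at a point $x$ with $G_-(x)>0$. The zeros of $p$ are fixed by $f_x$, so (a) holds.

With parameter $-1$, the first iterate satisfies $|x_1|\ge\exp(\frac12G_-(x)d^{k-1})$ for large $k$. By (10), the orbit needs at least $c(|x_1|/\rho_k)^\nu$ further iterations to enter the disc of radius $R\rho_k$, if it ever does. This proves (b). □

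### 3.4 Examples

For a quadratic polynomial and the forward difference, $\rho_k=k$ and $P(w)=w+w^2$. The substitution $z=w+\frac12$ conjugates $P$ to $z^2+\frac14$. So $k^{-1}B_k$ converges in area, on bounded sets, to the image of the exterior of the cauliflower under $z\mapsto1/(z-\frac12)$. Each zero receives one half.

For a cubic, both divided differences give

$$
\rho_k=(2k)^{1/4},\qquad P(w)=w+w^3,\qquad \operatorname{area}(B_k)\sim\operatorname{area}(\Omega)\sqrt{2k}.
$$

Table 1 lists the shares given by Theorem 2 for three cubics.

| $p(z)$ | Angles of the triangle of zeros | Limiting shares |
|---|---|---|
| $z^3+1$ | $\pi/3,\ \pi/3,\ \pi/3$ | $1/3,\ 1/3,\ 1/3$ |
| $(z-1)(z^2+1)$ | $\pi/2,\ \pi/4,\ \pi/4$ | $3/8,\ 5/16,\ 5/16$ |
| $z^3-z$ | $0,\ \pi,\ 0$ | $1/4,\ 1/2,\ 1/4$ |

Table 1: Division of the basin among the zeros as $k\to\infty$.

We have not proved a rate of convergence in Theorem 1, so these values are not estimates for a given small $k$. Multiple zeros and coupled systems are not covered.
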